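\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathit{SP}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\eps}{\varepsilon}

\title{Stationary Point Sets:\\
No Universal H\"older Exponent\\
in Smooth Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By G\"unzel's universality theorem, the stationary point set of a generic parametric optimization problem is locally isomorphic, as a stratified set, to that of a convex quadratic problem. Under the Mangasarian--Fromovitz constraint qualification (MFCQ) the latter is the graph of a mapping with H\"older exponent $1/2$.

We show that no exponent independent of the problem size can be achieved by $C^\infty$ changes of coordinates, even if they mix variables and parameters. For each $\theta>0$ we construct an open set of problems in five variables whose stationary point sets, at a point with MFCQ, are not $\theta$-H\"older graphs in any $C^\infty$ coordinate system. The numbers of constraints and parameters depend on $\theta$.

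Consequently, under MFCQ, even the class of all strongly stable problems, of all sizes, is not universal up to $C^\infty$ diffeomorphism.
\end{abstract}

\section{Introduction}

For a parameter $y\in\R^p$ we study the problem
\[
\mathcal P(y)\qquad \text{minimize } f(x,y)\quad\text{s.t.}\quad x\in\R^n,\ g(x,y)\le0,\ h(x,y)=0,
\]
with $m_\le$ inequality and $m_=$ equality constraints. The data are smooth, which always means $C^\infty$, and the space of data carries the Whitney $C^2$ topology. The stationary point set $\SP=\SP(f,g,h)$ consists of the pairs $q=(x,y)$ for which $x$ is a Karush--Kuhn--Tucker point of $\mathcal P(y)$.

G\"unzel \cite{G12} proved that, for an open and dense class of data, each germ of $\SP$ is isomorphic to the corresponding germ of a problem of the same size with objective function $\|x-c\|^2$ and constraints affine in $x$. The isomorphism is a homeomorphism that restricts to diffeomorphisms between strata. It preserves a combinatorial code, and with it MFCQ. Under MFCQ the quadratic problem has a unique solution, which is H\"older continuous in the parameter with exponent $1/2$. Thus an unstable situation, in which stationary points branch or disappear, looks like a stable one.

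In the simplest cases a smooth change of coordinates explains this. The fold $x^2=y$, for instance, becomes a graph when $x$ and $y$ are exchanged. We ask whether generic instability under MFCQ can always be removed in this way, if we accept any stable normal form and a poor exponent. The answer requires three notions.

First, let $0<\theta\le1$. We call $\SP$ a \emph{$\theta$-graph} at $\bar q$ if there are smooth local coordinates $(\xi,\pi)\in\R^n\times\R^p$ at $\bar q$ in which $\SP$ is the graph of a $\theta$-H\"older mapping $\pi\mapsto\xi$. Then $\pi$ is a smooth submersion with
\begin{equation}\label{eq:holder}
|q-q'|\le \mathrm{const}\cdot|\pi(q)-\pi(q')|^\theta
\qquad\text{for all } q,q'\in\SP\text{ near }\bar q.
\end{equation}

Second, two germs of subsets of Euclidean spaces are \emph{diffeomorphic} if there is a bijection between them which, like its inverse, extends to a smooth mapping of the ambient spaces. The ambient dimensions may differ.

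Third, a stationary point $\bar x$ is \emph{strongly stable} \cite{Ko} if, on some ball about $\bar x$, every sufficiently $C^2$-close problem has exactly one stationary point, and this point tends to $\bar x$ as the perturbation tends to zero. Under MFCQ this covers all convex problems whose objective function has a positive definite Hessian.

\begin{theorem}[No universal exponent]\label{th:main}
For every $\theta\in(0,1]$ there are numbers $m_\le,p$ and a nonempty $C^2$-open set $\mathcal O_\theta$ of problem data with $n=5$, $m_==0$, such that the following holds. For all data in $\mathcal O_\theta$ there is a point $\bar q\in\SP$ with MFCQ at which no smooth submersion $\pi$ to $\R^p$ satisfies (\ref{eq:holder}). In particular, $\SP$ is not a $\theta$-graph at $\bar q$.

The set $\mathcal O_\theta$ contains a problem with linear objective function and polynomial constraints of degree at most two.
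\end{theorem}

\begin{corollary}[No strongly stable normal form]\label{cor:main}
For data in $\mathcal O_{1/2}$, the germ of $\SP$ at $\bar q$ is not diffeomorphic to the germ of any stationary point set at a strongly stable point with MFCQ. The second problem may have any size and need not be generic, and the diffeomorphism need not respect a code or a stratification.
\end{corollary}

Since $\mathcal O_\theta$ is open, the examples cannot be avoided by passing to another dense class of data.

The closest earlier results known to us are also due to G\"unzel. Under MFCQ the generic set $\SP$ is a topological manifold \cite{G95}, and \cite{G96} gives a lower bound for the fineness of its Whitney stratifications, as an approximation of its creases. Creases alone do not prevent a set from being a Lipschitz graph. An example of Robinson \cite{Ro} shows that a strongly stable solution need not be Lipschitz in the given parameter, but it is a $1/2$-graph. For feasible sets with few parameters, smooth normal forms are obtained in \cite{HHT}.

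We borrow three ideas. That projective invariants obstruct smooth equivalence goes back to Whitney \cite{Wh}. We orient $\SP$ by the degree of Kojima's mapping \cite{Ko}. Degenerate coordinate systems are handled by free sets of set mappings, in the sense of Erd\H os and Hajnal \cite{EH}. Projective invariants by themselves are not enough here, since convex quadratic problems realize every configuration of constraint gradients. Our obstruction is an integrability condition: the gradients in the new coordinates must have symmetric derivatives.

\section{Preliminaries (from combinatorics and algebra)}

This section contains three lemmas that do not involve optimization. Their roles are explained at the beginning of Section \ref{sec:proof}. We fix an integer $d\ge1$ and put
\[
r:=2000\,d,\qquad N_0:=\binom{2d+4}{4}.
\]

Let $R$ be a set of $r$ indices, disjoint from $M:=\{1,\dots,m\}$. A nonempty set $B\subset R\cup M$ is \emph{admissible} if $|B|\le5$ and $|B\cap M|\le4$. Suppose that a set $E(B)\subset(R\cup M)\setminus B$ with at most $d$ elements is assigned to each admissible $B$. For $F\subset R\cup M$ let $E[F]$ be the union of the $E(B)$ over all admissible $B\subset F$. We call $F$ \emph{free} if $E[F]\cap F=\emptyset$. Subsets of free sets are free.

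\begin{lemma}\label{lem:free}
For every $l$ there is an $m$ such that each such assignment has a free set $F$ with $|F\cap R|=6$ and $|F\cap M|=l$.
\end{lemma}

\begin{proof}
Colour each $I\subset M$, $|I|\le4$, by the mapping $S\mapsto E(S\cup I)\cap R$, where $S\subset R$ and $S\cup I$ is admissible. The number of colours is bounded independently of $m$. For large $m$, Ramsey's theorem gives a set $M'\subset M$, as large as we wish, on which the colour depends only on $|I|$. For fixed $S$, the union $E'(S)$ of the sets $E(S\cup I)\cap R$, $I\subset M'$, then has at most $5d$ elements.

Draw six distinct elements of $R$ and $l$ distinct elements of $M'$ at random. Condition on some of the draws, forming an admissible set $B$. Another draw from $R$ lies in $E'(B\cap R)$ with probability at most $5d/(r-5)$, and this event involves only the draws from $R$. Another draw from $M'$ lies in $E(B)$ with probability at most $d/(|M'|-4)$. So the drawn set fails to be free with probability at most
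\[
6\cdot2^5\,\frac{5d}{r-5}+l\,2^{l+5}\,\frac{d}{|M'|-4},
\]
which is less than $1$ for large $M'$.
\end{proof}

Vectors $a_i\in\R^4$ are \emph{in general position} if any four of them are independent. We write $a_T$ for the matrix with columns $a_i$, $i\in T$, and $\langle a_T\rangle$ for their span.

\begin{lemma}\label{lem:poly}
Let $(a_i)_{i\in J}$ and $(b_i)_{i\in J}$ be in general position in $\R^4$, with $|J|>N_0$. Assume that no nonzero polynomial of degree at most $2d$ vanishes at $N_0$ of the $a_i$. Let $P:\R^4\to\R^4$ be a nonzero polynomial mapping of degree at most $d$ with $P(\langle a_T\rangle)\subset\langle b_T\rangle$ for all triples $T\subset J$. Then $b_i=\rho_iLa_i$, $i\in J$, for a regular matrix $L$ and numbers $\rho_i\neq0$.
\end{lemma}

\begin{proof}
Taking intersections, we obtain the inclusion also for $|T|=1,2$. Hence $DP(a_j)$ induces a linear mapping $L_j:\R^4/\R a_j\to\R^4/\R b_j$ that sends the class of each $a_i$ to a multiple of the class of $b_i$.

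Since $P$ is nonzero at two of the $a_j$, its direction is not constant. So one of the polynomials $P_\alpha\partial_\gamma P_\beta-P_\beta\partial_\gamma P_\alpha$ is nonzero. It is then nonzero at two of the points, say at $a_1$ and $a_2$. It follows that $L_1,L_2\ne0$. If $L_j$, $j=1,2$, were singular, its kernel would contain at most two of the classes $a_i$, $i\ne j$, and its image at most two of the classes $b_i$. This is impossible, as $|J|\ge6$. Thus $L_1$ and $L_2$ are regular.

Use the bases $a_1,\dots,a_4$ and $b_1,\dots,b_4$, in which $L_1,L_2$ are diagonal. For the remaining $i$, all coordinates $a_{il},b_{il}$ are nonzero; put $\lambda_{il}:=b_{il}/a_{il}$. Because of $L_1$ the ratio $\lambda_{i2}:\lambda_{i3}:\lambda_{i4}$ does not depend on $i$, and because of $L_2$ neither does $\lambda_{i1}:\lambda_{i3}:\lambda_{i4}$. So there is a diagonal $L$ as required.
\end{proof}

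We identify vectors in $\R^4$ with $1$-forms. For a $4\times4$ matrix $U$ let $[U]$ be the $2$-form $(v,v')\mapsto v'^\top Uv-v^\top Uv'$. Fix an integer $n_z$. We consider triples $\gamma=(a,A,A')$, where $a\in\R^4$, $A\in\R^{4\times4}$ is symmetric and $A'\in\R^{4\times n_z}$. The unknowns are $X\in\R^{4\times4}$, $Z\in\R^{n_z\times4}$ and a homogeneous quadratic mapping $Q:\R^4\to\bigwedge^3\R^4$. For a unit $2$-form $\omega$, let $\ell_{\gamma,\omega}(X,Z,Q)$ be the vector of $2\times2$ minors of the pair
\[
a\wedge[AX+A'Z]+Q(a),\qquad a\wedge\omega
\]
in $\bigwedge^3\R^4\cong\R^4$. It is linear in $(X,Z,Q)$.

\begin{lemma}\label{lem:linear}
Let $N\ge4n_z+62$. Each tuple $(\gamma_1,\dots,\gamma_N)$ in an open and dense set has a neighborhood on which, with one constant $C$,
\[
\min_{\tau\in\R}|X-\tau\Id|+|Z|\le C\sum_{i=1}^N|\ell_{\gamma_i,\omega}(X,Z,Q)|
\qquad\text{for all }\omega,X,Z,Q.
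\]
\end{lemma}

\begin{proof}
Let $\mathcal T_\omega$ be the five-dimensional space of triples $(\tau\Id,0,Q)$ with $Q(a)=(v^\top a)\,a\wedge\omega$, $v\in\R^4$. All $\ell_{\gamma,\omega}$ vanish on $\mathcal T_\omega$.

Conversely, let $\ell_{\gamma,\omega}(X,Z,Q)=0$ for all $\gamma$. The linear mapping $a\mapsto a\wedge\omega$ has two independent, hence coprime, components. So a polynomial mapping that is pointwise dependent on it is a polynomial multiple of it. Taking $A=0$, $A'=0$ shows that $Q$ has the stated form. It then follows that $[AX+A'Z]\in\R\omega$ for all $A,A'$. Matrices $A$, $A'$ of rank one give $u\wedge X^\top u\in\R\omega$ and $u\wedge Z^\top u'\in\R\omega$ for all $u,u'$. These forms must vanish if $u\wedge\omega\ne0$, hence for all $u$. Thus $X$ is scalar and $Z=0$.

The quadruples $(\omega,X,Z,Q)$ with $(X,Z,Q)\notin\mathcal T_\omega$ form a semi-algebraic set of dimension $5+16+4n_z+40<N$. For each of them, the $N$-tuples with $\ell_{\gamma_i,\omega}(X,Z,Q)=0$ for all $i$ have codimension at least $N$. Hence, outside the closure of a semi-algebraic set of positive codimension, the kernel of $(\ell_{\gamma_i,\omega})_i$ equals $\mathcal T_\omega$ for every $\omega$. There the rank is constant, so the least positive singular value is continuous. Compactness of the unit sphere of $2$-forms gives the estimate.
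\end{proof}

\section{The Example}\label{sec:example}

Given $\theta$, put $d:=\lceil5/\theta\rceil$, take $r,N_0$ as above, and set
\begin{gather*}
\nu:=d\,(256d+259)^5,\qquad n_z:=5(r-1)+4(2\nu+1),\\
N:=\max\{N_0+2,\ 4n_z+62\}.
\end{gather*}
Let $m$ be given by Lemma \ref{lem:free} for $l=4(d+1)N^3$. From now on $s$ denotes an index in $R$, the letters $i,j$ denote indices in $M$, and $k$ denotes either.

Let $H:=\mathrm{diag}(1,-1,-1,-1)$. We choose triples $(\bar a_i,A_i,A_i')$, $i\in M$, as follows.
\begin{itemize}
\item[(G1)] Each $\bar a_i$ has a positive first coordinate, and $\bar a_i^\top H\bar a_i>0$.
\item[(G2)] The $\bar a_i$ are in general position, and no nonzero polynomial of degree at most $2d$ vanishes at $N_0$ of them.
\item[(G3)] Any $N$ of the triples belong to the open and dense set of Lemma \ref{lem:linear}.
\end{itemize}
This is possible, since (G1) defines a nonempty open set and the other conditions are open and dense.

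The state variable is $(x,t)\in\R^4\times\R$. The parameter is $y=(u,v,\eta)$, with $u_s\in\R^4$, $v_s\in\R$ and $\eta\in\R^M$, where $(u_s,v_s)$ is fixed to be $0$ for one index $s$. Thus $p=5(r-1)+m$. Define linear mappings
\[
\sigma(\eta):=\Big(\sum_{i\in M}i^{\,l}\eta_i\bar a_i\Big)_{l=0,\dots,2\nu},
\qquad z(y):=(u,v,\sigma(\eta))\in\R^{n_z}.
\]
The \emph{model problem} has $m_\le=r+m$ constraints and the data
\begin{equation}\label{eq:model}
\begin{aligned}
f&:=t,\\
g_s&:=\tfrac12x^\top Hx+u_s^\top x+v_s-t,\\
g_i&:=\tfrac12x^\top A_ix+(\bar a_i+A_i'z(y))^\top x+\eta_i.
\end{aligned}
\end{equation}
Let $\mathcal O_\theta$ consist of all smooth data at $C^2$ distance less than $\eps$ from (\ref{eq:model}) on the closed unit ball. The number $\eps>0$ will be small. It depends only on the model problem, and so do all constants written as $C$ or $O(\cdot)$.

Fix data in $\mathcal O_\theta$. Put $\kappa_k:=-\partial_tg_k/\partial_tf$ and $a_k:=\nabla_xg_k+\kappa_k\nabla_xf\in\R^4$. For $s\in R$ we also write $c_s:=a_s$. In the model problem, the $5r+m=5+p$ functions $(c,g)$ vanish at the origin and have a regular Jacobian there. Hence, for our data, they have a common zero $\bar q=O(\eps)$ and form a \emph{coordinate system} at $\bar q$. We say that the coordinates $c_s,g_s$ \emph{belong to} $s$, and that $g_i$ belongs to $i$. Near $\bar q$ we have $a_i=\bar a_i+O(\eps)$, so that (G1) and (G2) hold for the $a_i$, and
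\begin{equation}\label{eq:diff}
\begin{aligned}
Dc_s&=H\,Dx+Du_s+O(\eps),& Dg_s&=Dv_s-Dt+O(\eps),\\
Da_i&=A_iDx+A_i'Dz+O(\eps),& Dg_i&=\bar a_i^\top Dx+D\eta_i+O(\eps).
\end{aligned}
\end{equation}

The Lagrange equation is equivalent to $\sum\mu_ka_k=0$, $\sum\mu_k\kappa_k=1$. For $\mu\ge0$, the first equation and (G1) imply $\sum\mu_i\le C|c|\sum\mu_s$. Since $\kappa_s=1+O(\eps)$, MFCQ holds near $\bar q$, and after rescaling $\mu$ we may replace the second equation by $\sum\mu_s=1$. With
\[
\hat a_s:=(c_s,1),\qquad \hat a_i:=(a_i,0),\qquad e_5:=(0,1)\in\R^4\times\R
\]
we therefore have, near $\bar q$,
\begin{equation}\label{eq:SP}
q\in\SP\iff g(q)\le0\ \text{ and }\ e_5\in\mathrm{cone}\{\hat a_k(q)\mid g_k(q)=0\}.
\end{equation}
The multipliers in (\ref{eq:SP}) are bounded, so $\SP$ is closed near $\bar q$.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Suppose that a smooth submersion $\pi$ satisfies (\ref{eq:holder}) at $\bar q$. Complete it to coordinates $(\xi,\pi)$, $\xi\in\R^5$, and put
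\[
\hat b_k:=\nabla_\xi g_k\in\R^5,\qquad W_B:=\bigwedge_{k\in B}\hat b_k .
\]
For $|B|=5$ we identify $W_B$ with $\det\hat b_B$. All points below lie in a small neighborhood of $\bar q$, which may depend on $\pi$. Unless $\xi$ is named, coordinates and partial derivatives refer to the system $(c,g)$.

Here is an outline. Injectivity of $\pi$ on $\SP$ imposes a sign rule on the new gradients $\hat b_k$. These gradients may degenerate, but by (\ref{eq:holder}) only to order $d$. Lemma \ref{lem:free} therefore leads to a nearby point at which many of them are nondegenerate. There the sign rule and Lemma \ref{lem:poly} make the new gradients projectively equivalent to the old ones. The symmetry of the Hessians $D^2_\xi g_i$ and Lemma \ref{lem:linear} then force four of the $\xi$-directions to be close to the $x$-directions. So the indefinite matrix $H$ reappears in the new coordinates, and this violates the sign rule.

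For $F\subset R\cup M$, let $Y_F$ be the set of points with $g\le0$ at which all coordinates belonging to indices in $F$ vanish.

\begin{lemma}[Sign rule]\label{lem:sign}
\begin{itemize}
\item[(i)] Consider all triples $(q,s,B)$ with $B$ admissible, $s\in B$, $q\in Y_{\{s\}}$ and $g_k(q)=0$ for $k\in B$. No two of the numbers
\[
\Delta(q,s,B):=\det\begin{pmatrix}D_\xi\hat a_s&\hat a_B\\-\hat b_B^\top&0\end{pmatrix}(q)
\]
have opposite signs. For $|B|=5$ we have $\Delta=\det\hat a_B\cdot W_B$.
\item[(ii)] Let $s\neq s_0$, and let $T\subset M$ be a triple. If $q\in Y_{\{s_0\}\cup T}$, $g_s(q)=0$ and $\det(c_s,a_T)(q)=0$, then $W_{\{s_0,s\}\cup T}(q)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $\mu^+=\max(\mu,0)$ and $\mu^-=\min(\mu,0)$, consider Kojima's mapping, extended by $\pi$:
\[
K(q,\mu):=\Big(\sum_k\mu_k^+\hat a_k-e_5,\ \ \mu^--g,\ \ \pi\Big).
\]
Let $U$ be a small compact ball about $\bar q$. By (\ref{eq:holder}), some ball $O$ about $\pi(\bar q)$ misses the compact set $\pi(\SP\cap\partial U)$. Since the multipliers are bounded, the Brouwer degree of $K$ on the product of $U$ with a large ball is the same for all values $(0,0,o)$, $o\in O$.

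Let $q\in\SP\cap U$ with $\pi(q)\in O$ have active set $B$, independent vectors $\hat a_B$ and positive multipliers $\mu_k$, $k\in B$. Then $(0,0,\pi(q))$ has exactly one preimage, and $K$ is smooth there. In the variables $(\xi,\mu,\pi)$ its Jacobian determinant is
\begin{equation}\label{eq:jac}
\det\begin{pmatrix}\sum_{k\in B}\mu_kD_\xi\hat a_k&\hat a_B\\-\hat b_B^\top&0\end{pmatrix}.
\end{equation}
If this is nonzero, its sign equals the degree.

Now let $\Delta(q,s,B)\ne0$, so that $\hat a_B$ has independent columns. For small $\lambda>0$ put $\mu_k:=\lambda$ for $k\in B\setminus\{s\}$, and choose $\mu_s$ so that the multipliers in $B\cap R$ sum to $1$. Decrease each $g_k$, $k\notin B$, by $\lambda$, and solve $\sum_{k\in B}\mu_ka_k=0$ for the coordinate $c_s$. The implicit function theorem applies, because for $\lambda=0$ the equation reads $c_s=0$. We obtain points of the kind just treated, and (\ref{eq:jac}) tends to $\Delta(q,s,B)$ as $\lambda\to0$.

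(ii) For $B=\{s_0,s\}\cup T$ and $c_{s_0}=0$ we have $\det\hat a_B=\pm\det(c_s,a_T)$. As $c_s$ is small, this function has a nonzero derivative with respect to $c_s$. So it takes both signs when only $c_s$ is varied near $q$. By (i), $W_B(q)=0$.
\end{proof}

The \emph{order} of a smooth mapping at a point is the least degree occurring in its Taylor series. The terms of that degree are its \emph{leading form}. The following lemma is the only place where the exponent $\theta$ enters.

\begin{lemma}[Finite order]\label{lem:order}
For each admissible $B$, some partial derivative of $W_B$ of order at most $d$ is nonzero at $\bar q$ and involves no $g_k$ with $k\in B$. For $B=\{s\}$ it can be chosen not to involve $c_s$ either.
\end{lemma}

\begin{proof}
Let $P$ be the $p$-dimensional subspace on which five given coordinates vanish, and suppose that $\SP$ contains the germ at $\bar q$ of a nonempty open cone in $P$. We claim that the Jacobian determinant of $\pi|_P$ has order at most $d$ at $\bar q$.

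Since $\pi$ is a submersion, $p-5$ of its components can be included in a coordinate system on $P$. For small $\lambda$, the set $\SP\cap P$ contains a ball of radius $\mathrm{const}\cdot\lambda$ in these coordinates, within distance $\lambda$ of $\bar q$. Take the five-dimensional slice through its center on which those $p-5$ components are constant. The other five components are injective on the slice. By (\ref{eq:holder}) and invariance of domain, the image contains a ball of radius $\mathrm{const}\cdot\lambda^{1/\theta}$. Comparing volumes, we find a point of the slice where the determinant has modulus at least $\mathrm{const}\cdot\lambda^{5/\theta-5}$. This proves the claim.

Up to a nonvanishing factor, this determinant equals the determinant of the $\xi$-gradients of the five coordinates defining $P$.

For $P=\{c_s=0,\ g_s=0\}$, the cone $g<0$ in the remaining constraints lies in $\SP$. One of the five gradients is $\hat b_s$, which settles the case $B=\{s\}$.

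Next let $|B|=5$ and $P=\{g_k=0,\ k\in B\}$. Choose values of $c_s$, $s\in B\cap R$, which together with the $a_i(\bar q)$, $i\in B\cap M$, have rank four and sum zero. All nearby quintuples have a linear relation with positive coefficients, and this remains true if the $c_s$ are multiplied by a positive number. So (\ref{eq:SP}) provides the cone, and $W_B|_P$ has order at most $d$.

Any smaller admissible $B$ lies in an admissible $B'$ with five elements, and $W_B$ is a factor of $W_{B'}$.
\end{proof}

Fix such a derivative for each $B$, and shrink the neighborhood of $\bar q$ so that none of them vanishes on it. Write it as $\partial'_B\partial_BW_B$, where $\partial_B$ involves only the $c_s$ with $s\in B$, and $\partial_B'$ involves only coordinates belonging to indices outside $B$. Let $E(B)$ be the set of the latter indices that occur. This is an assignment as in Lemma \ref{lem:free}.

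We call $q\in Y_F$ \emph{$F$-regular} if $\partial_BW_B(q)\ne0$ for all admissible $B\subset F$. At such a point:
\begin{itemize}
\item $\hat b_s\ne0$ for $s\in F\cap R$;
\item any four of the $\hat b_i$, $i\in F\cap M$, are independent;
\item each $W_B$, $B\subset F$ admissible, has order at most $d$ as a function of the $c_s$, $s\in B$.
\end{itemize}
For $F'\subset F$, all points of $Y_{F'}$ near an $F$-regular point are $F'$-regular. Moreover:
\begin{equation}\label{eq:move}
\parbox{0.85\textwidth}{If $F$ is free, every point of $Y_F$ can be made $F$-regular by an arbitrarily small change of the coordinates belonging to $E[F]$.}
\end{equation}
Indeed, as a function of these coordinates each $\partial_BW_B$ has a nowhere vanishing derivative, so its zero set is nowhere dense. We can avoid these finitely many sets while keeping $g\le0$.

\begin{lemma}[General position]\label{lem:position}
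Let $q$ be $F$-regular, where $F$ contains two indices $s_0\ne s$ of $R$ and at least $4(d+1)l^3$ indices of $M$, with $l\ge4$. Then there is a set $J\subset F\cap M$, $|J|=l$, such that after an arbitrarily small change of $c_s$ we have
\begin{equation}\label{eq:position}
W_{\{s_0\}\cup I}\ne0\qquad\text{for all quadruples }I\subset J.
\end{equation}
\end{lemma}

\begin{proof}
Replace all functions by their Taylor series in $c_s$ at $q$, and let $\mathbb K$ be the quotient field of $\R[[c_s]]$. We claim that a linear hyperplane of $\mathbb K^5$ containing $\hat b_{s_0}$ contains fewer than $4(d+1)$ of the $\hat b_i$, $i\in F\cap M$.

Otherwise it contains the vectors of $d+1$ disjoint quadruples $I_0,\dots,I_d$. Each $I_\alpha$ contains a triple $T_\alpha$ with $W_{\{s_0\}\cup T_\alpha}(q)\ne0$. The $4$-vectors $W_{\{s_0\}\cup T_\alpha}$ and $W_{I_0}$ are proportional over $\mathbb K$ and have nonzero constant terms. So they differ by a unit of $\R[[c_s]]$, and the same holds for $W_{\{s_0,s\}\cup T_\alpha}$ and $W_{\{s\}\cup I_0}$. By Lemma \ref{lem:sign}(ii), the former is divisible by $\det(c_s,a_{T_\alpha})$. Hence the leading form of $W_{\{s\}\cup I_0}$ has the $d+1$ pairwise non-proportional linear factors $\det(c_s,a_{T_\alpha}(q))$. Its degree is at most $d$, a contradiction.

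Now choose the elements of $J$ one at a time. Each new vector must avoid the spans of $\hat b_{s_0}$ and up to three vectors already chosen. These spans lie in fewer than $l^3$ hyperplanes, so the choice is possible. The product of the functions in (\ref{eq:position}) then has a nonzero Taylor series, and so it is nonzero for some arbitrarily small $c_s$.
\end{proof}

\begin{lemma}[Projective equivalence]\label{lem:proj}
Let $q$ be $(\{s_0,s_1,s_2\}\cup J)$-regular, with distinct $s_0,s_1,s_2$ and $J\subset M$, $|J|>N_0$. Let (\ref{eq:position}) hold at $q$. Then $\hat b_{s_1}(q)$ and $\hat b_{s_2}(q)$ are multiples of $\hat b_{s_0}(q)$. Moreover, there are an isomorphism $L:\R^4\to\R^5/\R\hat b_{s_0}(q)$ and numbers $\rho_i\ne0$ such that the class of $\hat b_i(q)$ is $\rho_iLa_i(q)$ for all $i\in J$.
\end{lemma}

\begin{proof}
Vary only $c_{s_1}$ and $c_{s_2}$, and identify $\R^5/\R\hat b_{s_0}$ smoothly with $\R^4$. Let $b_i,\phi_1,\phi_2$ be the classes of $\hat b_i,\hat b_{s_1},\hat b_{s_2}$. By (\ref{eq:position}) the $b_i$, $i\in J$, are in general position. By Lemma \ref{lem:sign}(ii), $\det(\phi_\alpha,b_T)$ is divisible by $\det(c_{s_\alpha},a_T)$ for all triples $T\subset J$. In particular $\phi_\alpha(q)$ lies in every $\langle b_T(q)\rangle$, so it is zero.

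Since $W_{\{s_1,s_2\}}$ has order at most $d$, so has one of the $\phi_\alpha$, say $\phi_1$. Let $\Psi(c_{s_1},c_{s_2})$ be its leading form. Then $\det(\Psi,b_T(q))$ is divisible by $\det(c_{s_1},a_T(q))$. Fix a value of $c_{s_2}$ for which $P:=\Psi(\cdot,c_{s_2})$ is nonzero, and apply Lemma \ref{lem:poly}.
\end{proof}

Now let $F=\Sigma\cup J$ with $s_0\in\Sigma\subset R$, $|\Sigma|=4$, $J\subset M$ and $|J|=N$. Let $q$ be an $F$-regular point satisfying (\ref{eq:position}). A linear change of $\xi$ multiplies all $\Delta$ by the same constant and does not affect regularity. By Lemma \ref{lem:proj} we may therefore assume that, at $q$,
\begin{equation}\label{eq:normal}
\hat b_{s_0}=e_5,\qquad \hat b_s\in\R e_5\setminus\{0\}\ \ (s\in\Sigma),\qquad
\hat b_i=(\rho_ia_i,\beta_i),\ \rho_i\ne0\ \ (i\in J).
\end{equation}
Define $\Lambda:\R^4\to\R^{5+p}$ by $\Lambda\zeta:=\sum_{l=1}^4\zeta_l\,\partial/\partial\xi_l|_q$. Its image is
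\[
V(q):=\ker D\pi(q)\cap\ker Dg_{s_0}(q).
\]

\begin{lemma}[Integrability]\label{lem:frob}
In this situation there are a unit $2$-form $\omega$ and a homogeneous quadratic mapping $Q$ such that, at $q$,
\[
a_i\wedge[Da_i\,\Lambda]+Q(a_i)\in\R\,(a_i\wedge\omega)\qquad\text{for all }i\in J.
\]
\end{lemma}

\begin{proof}
Near $q$ write $\hat b_i=(b_i,\beta_i)$, and write $\hat b_s$, $s\in\Sigma$, as a multiple of $(\phi_s,1)$. Then $\phi_s(q)=0$, and $b_i-\beta_i\phi_s$ represents the class of $\hat b_i$ modulo $\hat b_s$.

Let $w$ be a coordinate direction of the system $(c,g)$, belonging to the index $k$, and choose $s\in\Sigma\setminus\{k\}$. For small $\lambda\ge0$ the point $q-\lambda w$ is $(F\setminus\{k\})$-regular and satisfies (\ref{eq:position}) with $s$ in place of $s_0$. The set $F\setminus\{k\}$ still has at least three indices in $R$ and more than $N_0$ in $M$. Hence Lemma \ref{lem:proj} gives, at this point,
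\[
b_i-\beta_i\phi_s=\rho_i(\lambda)L(\lambda)a_i,\qquad i\in J\setminus\{k\}.
\]
A projective transformation is determined, smoothly, by the images of five points in general position. So we may take $L(\lambda)$ and $\rho_i(\lambda)$ smooth, with $L(0)=\Id$. Put $\Phi(w):=D\phi_s(w)$ and $G(w):=-L'(0)$. Differentiation yields
\begin{equation}\label{eq:derivative}
Db_i(w)\equiv\beta_i\Phi(w)+\rho_i\big(Da_i(w)+G(w)a_i\big)\pmod{\R a_i}
\end{equation}
for $i\in J\setminus\{k\}$. Extend $\Phi$ and $G$ linearly from the coordinate directions. They do not depend on $i$, and (\ref{eq:derivative}) holds for each $i\in J$ and all $w$ with $Dg_i(w)=0$.

Let $\zeta,\zeta'\perp a_i$. By (\ref{eq:normal}), $Dg_i(\Lambda\zeta)=0$. Insert $w=\Lambda\zeta$ in (\ref{eq:derivative}) and multiply by $\zeta'^\top$. The left side becomes a second derivative of $g_i$ with respect to $\xi$, which is symmetric in $\zeta,\zeta'$. Let $\Gamma(a)$ be the matrix of $\zeta\mapsto G(\Lambda\zeta)a$. We conclude that the $2$-form
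\[
[Da_i\,\Lambda]+[\Gamma(a_i)]+(\beta_i/\rho_i)[\Phi\Lambda]
\]
vanishes on $a_i^\perp$, that is, its wedge product with $a_i$ is zero. Put $Q(a):=a\wedge[\Gamma(a)]$, and let $\omega$ be a unit form with $[\Phi\Lambda]\in\R\omega$.
\end{proof}

Lemma \ref{lem:linear} controls only the $x$- and $z$-components of $\Lambda$, whereas the error terms in (\ref{eq:diff}) involve all components. The next estimate closes this gap. It is the reason for including $\sigma(\eta)$ in $z$.

\begin{lemma}\label{lem:bound}
Let $E\subset M$, $|E|\le\nu$, and $q^*\in Y_{\{s_0\}\cup(M\setminus E)}$. Suppose that $W_{\{s_0\}\cup I}(q^*)\ne0$ for some quadruple $I\subset M\setminus E$. Then, for all $q$ near $q^*$,
\begin{equation}\label{eq:bound}
|w|\le C\,\big(|Dx(w)|+|Dz(w)|\big),\qquad w\in V(q),
\end{equation}
where $C$ depends only on the model problem.
\end{lemma}

\begin{proof}
Call a four-dimensional subspace of $\R^{M\setminus E}$ \emph{coherent} if its Pl\"ucker coordinates $p_I$ can be scaled so that $p_I\det\bar a_I\ge0$ for all $I$. These subspaces form a compact set. Hence the vectors $\eta\in\R^M$ whose restriction to $M\setminus E$ lies in a coherent subspace form a closed cone $\mathcal N_E$.

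Let $\eta\in\mathcal N_E$ and $\sigma(\eta)=0$. Then $\sum_i\psi(i)\eta_i\bar a_i=0$ for all polynomials $\psi$ of degree at most $2\nu$. Take $\psi(i)=\prod_{j\in E}(i-j)^2$. On a coherent subspace, the mapping $\eta\mapsto\sum_i\psi(i)\eta_i\bar a_i$ has, by the Cauchy--Binet formula, the determinant
\[
\sum_I p_I\det\bar a_I\prod_{i\in I}\psi(i)\ne0 .
\]
So $\eta$ vanishes outside $E$. Interpolation polynomials $\psi$ now show that it vanishes on $E$ as well. By compactness, $|\eta|\le C|\sigma(\eta)|$ on $\mathcal N_E$, with one constant for the finitely many $E$.

The $4\times4$ minors of $(Dg_i)_{i\in M\setminus E}$ on $V(q^*)$ equal $W_{\{s_0\}\cup I}(q^*)$, up to a common nonzero factor. By assumption they are not all zero. Lemma \ref{lem:sign}(i) with $B=\{s_0\}\cup I$ shows that the image of $V(q^*)$ is coherent. So $(Dg_i(w))_{i\in M}\in\mathcal N_E$ for $w\in V(q^*)$. Together with (\ref{eq:diff}) this gives
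\[
|D\eta(w)|\le C\big(|Dx(w)|+|Dz(w)|+\eps|w|\big).
\]
The same bound holds for $Du(w)$ and $Dv(w)$, which are part of $Dz(w)$, and for $Dt(w)$, because $Dg_{s_0}(w)=0$. For small $\eps$ we obtain (\ref{eq:bound}) at $q^*$. Since $\hat b_{s_0}(q^*)\ne0$, the space $V(q)$ is continuous at $q^*$. So the estimate holds nearby with twice the constant.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{th:main}]
Lemma \ref{lem:free} gives a free set $F^+$ with $F^+\cap R=\{s_0,\dots,s_5\}$ and $|F^+\cap M|=4(d+1)N^3$.

\emph{Step 1.} Let $F_1\subset F^+$ consist of $s_0$, $s_5$ and $256(d+1)$ indices of $M$. Then $E[F_1]$ is disjoint from $F^+$ and has at most $\nu$ elements. Starting at $\bar q$, apply (\ref{eq:move}) to $F_1$, and then Lemma \ref{lem:position} with $s=s_5$, $l=4$. We reach a point $q^*\in Y_{F^+\setminus\{s_5\}}$ that satisfies the assumptions of Lemma \ref{lem:bound} with $E=E[F_1]\cap M$.

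\emph{Step 2.} Starting at $q^*$, apply (\ref{eq:move}) to $F^+\setminus\{s_5\}$, and then Lemma \ref{lem:position} with $s=s_4$, $l=N$. We obtain a set $J$, $|J|=N$, and a $(\{s_0,\dots,s_3\}\cup J)$-regular point $q$ satisfying (\ref{eq:position}). We take $q$ so close to $q^*$ that (\ref{eq:bound}) holds, and we normalize $\xi$ as in (\ref{eq:normal}).

\emph{Step 3.} Put $X:=Dx\,\Lambda$ and $Z:=Dz\,\Lambda$. By (\ref{eq:diff}), $Da_i\,\Lambda=A_iX+A_i'Z+O(\eps|\Lambda|)$. With $\gamma_i:=(a_i(q),A_i,A_i')$, Lemma \ref{lem:frob} therefore gives $\ell_{\gamma_i,\omega}(X,Z,Q)=O(\eps|\Lambda|)$ for $i\in J$. By (G3) and (\ref{eq:bound}) there is a number $\tau$ with
\[
|X-\tau\Id|+|Z|\le C\eps\,(|X|+|Z|).
\]
Here $(X,Z)\ne0$ by (\ref{eq:bound}), so $\tau\ne0$ for small $\eps$. Rescaling $\xi_1,\dots,\xi_4$ preserves the form of (\ref{eq:normal}) and achieves $\tau=1$. Then $X=\Id+O(\eps)$ and $Z=O(\eps)$. Since $u$ is part of $z$, (\ref{eq:diff}) gives
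\[
\tilde H:=Dc_{s_0}\Lambda=H+O(\eps).
\]

\emph{Step 4.} Let $I\subset J$, $|I|\le2$. At $q$ we have $\hat a_{s_0}=\hat b_{s_0}=e_5$, and the last row of $D_\xi\hat a_{s_0}$ is zero. Hence
\begin{align*}
\Delta(q,s_0,\{s_0\}\cup I)
&=\det\begin{pmatrix}\tilde H&a_I\\-(\rho_ia_i^\top)_{i\in I}&0\end{pmatrix}\\
&=\det\tilde H\cdot\prod_{i\in I}\rho_i\cdot\det\big(a_I^\top\tilde H^{-1}a_I\big).
\end{align*}
The matrix $H^{-1}=H$ has exactly one positive eigenvalue. By (G1) and (G2), $\det(\bar a_I^\top H^{-1}\bar a_I)$ is therefore positive for $|I|\le1$ and negative for $|I|=2$. For small $\eps$ the same holds for $\det(a_I^\top\tilde H^{-1}a_I)$.

Fix $i\ne j$ in $J$ and multiply the four numbers $\Delta$ for $I=\emptyset$, $\{i\}$, $\{j\}$, $\{i,j\}$. The factors $\det\tilde H$, $\rho_i$ and $\rho_j$ occur with even exponents, so the product is negative. This contradicts Lemma \ref{lem:sign}(i).
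\end{proof}

\section{Proof of Corollary \ref{cor:main}}

We use the following known facts. Let $\bar x'$ be a strongly stable stationary point with MFCQ of a problem $\mathcal P'(\bar y')$, $\bar y'\in\R^{p'}$. Near $(\bar x',\bar y')$, the stationary point set $\SP'$ is then the graph of a mapping $x'(\cdot)$, defined on a neighborhood of $\bar y'$, with
\begin{equation}\label{eq:stable}
\begin{aligned}
|x'(y_1)-x'(y_2)|&\le\mathrm{const}\cdot|y_1-y_2|^{1/2},\\
|x'(y)-\bar x'|&\le\mathrm{const}\cdot|y-\bar y'|.
\end{aligned}
\end{equation}
If the active gradients are independent, strong stability is equivalent to strong regularity, and $x'(\cdot)$ is even Lipschitz; see \cite{KK}. Otherwise, by Kojima's characterization \cite{Ko}, the strong second order sufficient condition holds for every multiplier. In that case the first estimate is due to Gfrerer \cite{Gf} and the second to Robinson \cite{Ro}.

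Suppose that $\varphi$ is a diffeomorphism from the germ of $\SP$ at $\bar q$ to the germ of $\SP'$ at $(\bar x',\bar y')$. By (\ref{eq:SP}), $\SP$ is a $p$-dimensional manifold at the points where only one constraint is active. Such points accumulate at $\bar q$, so $p'=p$. Let $\pi$ be the parameter component of a smooth extension of $\varphi$. Since $\varphi^{-1}$ is Lipschitz, the first estimate in (\ref{eq:stable}) gives (\ref{eq:holder}) with $\theta=1/2$.

For $w\in\R^p$ put $q_\lambda:=\varphi^{-1}(x'(\bar y'+\lambda w),\bar y'+\lambda w)$. By the second estimate, $(q_\lambda-\bar q)/\lambda$ stays bounded as $\lambda\to0$. Any accumulation point is mapped to $w$ by $D\pi(\bar q)$. So $\pi$ is a submersion, contrary to Theorem \ref{th:main}. \qed

\section{Final Remarks}

In \cite{G12}, for a fixed size, the stratified type of a generic germ is determined by the reduced jet, that is, by the values of the constraints and the gradients of all data with respect to the state variable. The property of being a $\theta$-graph depends on more than this jet.

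\begin{remark}[A stable problem with the same jet]
Replace $H$ by $\Id$ in (\ref{eq:model}). The reduced jet at the origin is unchanged. There all multipliers $\mu_i$, $i\in M$, vanish, and the Hessian of the Lagrange function is the identity on $\{t=0\}$. So the origin is strongly stable, and the stationary point set is a $1/2$-graph in the original coordinates.
\end{remark}

\begin{remark}[Additional parameters]
The proof in \cite{G12} provides, for each reduced jet, a convex quadratic problem whose jet extension is a local diffeomorphism onto a neighborhood of that jet. If the jet extension of a given problem is a submersion at a stationary point with MFCQ, its stationary point set is therefore, in suitable smooth coordinates, a cylinder over that of the quadratic problem. So it is a $1/2$-graph. In particular, the obstruction in our examples disappears when they are unfolded by sufficiently many parameters.
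\end{remark}

\begin{remark}[Limits of the result]
The numbers $m_\le$ and $p$ in Theorem \ref{th:main} depend on $\theta$ through Ramsey's theorem and are very large. We do not know whether five variables are necessary, or whether a single problem size can exclude all exponents. The proof also leaves open whether a generic stationary point set with MFCQ is always the graph of a merely continuous mapping in suitable smooth coordinates.
\end{remark}

\end{document}
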